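# The Limits of Adaptive Balancing: A Competitive Analysis of Gradient and Update Computation Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approx Composite Minimization (ACM) alternates between computing a gradient and running an iterative solver on a curvature model. Its authors proposed to tune the number of solver iterations online, so as to maximize progress per unit of time. We ask how close any such rule can come to the best schedule in hindsight on the same instance. For smooth convex objectives and a gradient solver, we determine the optimal competitive ratio up to constants for every power of the convergence curve. It is attained by the fixed rule that gives both steps equal time. Maximizing progress per unit of time does not attain it. There are instances where this rule, and its additive and multiplicative variants, need time $\Omega(\epsilon^{-13/12})$, while every fixed number of solver iterations needs $O(\log(1/\epsilon))$. With a warm-started solver, the upper bounds extend to composite objectives.

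## 1 Introduction

Many first-order methods build a model from a gradient and then minimize it approximately. If a gradient costs as much as $c$ iterations of the model solver, how many iterations should follow each gradient?

Karimireddy, Stich and Jaggi [8] made this choice the subject of their ACM framework. Their baseline runs $c$ iterations. They call *optimal* the rule that maximizes the model decrease per unit of time, and they design feedback rules to track it. In their experiments, the feedback rules usually beat the baseline.

The choice made in one round, however, changes every later subproblem, and a rule that is optimal for one round need not be good for the run. Comparing convergence bounds cannot decide the matter, since an upper bound does not limit how well another schedule may do.

We therefore compare the runs themselves. A rule competes against a schedule chosen with full knowledge of the objective, from the same starting point and with the same solver. A run is charged the time integral of its suboptimality raised to a power $\alpha\ge0$. Table 1 summarizes the results.

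**Table 1:** Competitive ratios for reducing the suboptimality of a smooth convex function by a factor $Q$ (Definition 3).

| Rule | Running time ($\alpha=0$) | Area under the curve ($\alpha=1$) | $\alpha>1$ |
|---|---|---|---|
| Equal time (Thm 1) | $O(Q)$ | $O(\log Q)$ | $O(1)$ |
| Every online rule (Thm 2) | $\Omega(Q)$ | $\Omega(\log Q)$ | $\Omega(1)$ |
| `greedy`, `add`, `mult` of [8] (Thm 3) | $\Omega(Q^{13/12}/\log Q)$ | $\Omega(Q^{1/12})$ | $\Omega(Q^{13/12-\alpha})$ |

**Paper outline and contributions.** Section 2 defines the rules and the comparison. Section 3 bounds the ratio of the equal-time rule, using a norm in which no schedule can move quickly. Section 4 gives a matching lower bound for all randomized online rules. Section 5 separates the adaptive rules exponentially from all fixed ones. Section 6 treats composite objectives and linear rates. The proofs are in the appendix.

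## 2 Setup and Motivation

We minimize $F=f+g$ over $\mathbb R^d$. Here $g$ is closed, proper and convex, and $f$ is convex and $M$-smooth for a matrix $M\succ0$:
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_M^2 .$$
We assume that the minimum $F^\star$ is attained and that $F(x_0)<\infty$. We write $\delta_t=F(x_t)-F^\star$.

### 2.1 ACM with a clock

In round $t$, ACM forms the model
$$U_t(z)=f(x_t)+\langle\nabla f(x_t),z-x_t\rangle+\tfrac12\|z-x_t\|_M^2+g(z).$$
Smoothness and convexity give
$$F(z)\le U_t(z)\le F(z)+\tfrac12\|z-x_t\|_M^2. \tag{1}$$
The solver is the proximal gradient method in a metric $N\succeq M$. With $K=N-M$, one iteration is
$$z^{k+1}=\arg\min_z\ U_t(z)+\tfrac12\|z-z^k\|_K^2 . \tag{2}$$
The usual choice is $N=\lambda_{\max}(M)I$. For $g=0$, symmetric Gauss–Seidel sweeps also have this form.

> **Algorithm 1: ACM with schedule $\mathbf r=(r_0,r_1,\dots)$**
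>
> For $t=0,1,\dots$
> 1. Compute $\nabla f(x_t)$, in time $c$.
> 2. Run $r_t\ge1$ iterations of (2) from $z^0=x_t$, in time $r_t$.
> 3. Set $x_{t+1}=z^{r_t}$.

Throughout, $c\ge1$ is an integer that does not change during the run.

### 2.2 Strategies for picking $r_t$

Let $p_t(r)=U_t(z^0)-U_t(z^r)$ be the progress on the model, and let $E_t(r)=p_t(r)/(r+c)$. We say that $E_t$ *increases at* $r$ if $E_t(r+1)>E_t(r)$. This is the discrete form of the derivative test in [8]. We study four rules from that paper.

- `comp` takes $r_t=c$.
- `greedy`, called optimal in [8], takes $r_t\in\arg\max_{r\ge1}E_t(r)$.
- `add` starts from $r_0=1$. It takes $r_{t+1}=r_t+1$ if $E_t$ increases at $r_t$, and $r_{t+1}=\max\{1,r_t-1\}$ otherwise.
- `mult` is `add` with $2r_t$ in place of $r_t+1$.

**Related literature.** Rates for relatively inexact subproblems are proved in [8, 11, 13, 15]. Several works choose inner accuracies by optimizing a convergence bound against a cost model [2, 14, 16, 18]. In particular, Machart et al. [14] arrive at constant iteration counts in this way. We know of no earlier comparison with the actual run of the best schedule on the same instance.

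The `comp` rule resembles the break-even strategy of competitive analysis [9], and `greedy` resembles the marginal value rule of foraging theory [6]. Greedy approximation algorithms are known to have rates limited by the growth of their coefficients [12, 17], and Bolte and Pauwels [4] construct irregular trajectories of other descent methods on convex functions. Theorem 3 is in the spirit of these works.

### 2.3 Notation and Definitions

**Definition 1 (cost).** For $\alpha\ge0$, the cost of reaching accuracy $\epsilon$ is
$$C_\alpha(\mathbf r;\epsilon)=\sum_{t:\ \delta_t>\epsilon}(c+r_t)\,\delta_t^\alpha .$$

Thus $C_0$ is the running time. The cost $C_1$ is the area under the convergence curve, a version of the primal integral [3].

**Definition 2 (online rule).** An online rule chooses $r_t$, possibly at random, from $c,M,N,\alpha,\epsilon,F^\star$ and the restriction of $f$ to arbitrarily small neighborhoods of $x_0,\dots,x_t$.

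Such a rule sees the entire curve $p_t(\cdot)$ for free, so `greedy` is online.

**Definition 3 (competitive ratio).** The ratio of a rule at $(\alpha,Q)$ is the supremum of
$$\mathbb E\,C_\alpha(\text{rule};2\epsilon)\,\big/\,\inf_{\mathbf r}C_\alpha(\mathbf r;\epsilon)$$
over all instances with $g=0$ and all $\epsilon$ with $\epsilon<\delta_0\le Q\epsilon$.

The factor 2 avoids charging a rule for a long plateau just above the target. The lower bounds hold despite this allowance.

Finally, define
$$\Lambda_\alpha(Q)=1+\int_1^Q v^{-\alpha}\,dv,\qquad W=cM+K,\qquad \rho(\eta)=\min_{F(u)\le F^\star+\eta}\|u-x_0\|_W^2 .$$
The distance profile $\rho$ does not depend on the schedule.

## 3 Competitive Analysis of the Equal-Time Rule

**Theorem 1.** *Let $g=0$ and $\epsilon<\delta_0\le Q\epsilon$. For every schedule $\mathbf r$,*
$$C_\alpha(\mathtt{comp};2\epsilon)\le\begin{cases}10\,\Lambda_\alpha(Q)\,C_\alpha(\mathbf r;\epsilon),&0\le\alpha\le1,\\[2pt] A_\alpha\,C_\alpha(\mathbf r;\epsilon),&\alpha>1,\end{cases}$$
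*where $A_\alpha$ depends only on $\alpha$. The second bound also holds for $\epsilon=0$, and in that case one may take $A_2=49$.*

**Remark 1.** The constants do not depend on $c$, the dimension, or any condition number. For example, complete foresight reduces the integrated squared suboptimality of `comp` by at most a factor of 49 on every instance.

The proof rests on a limit to the distance that one round can cover. It is a discrete analogue of the energy dissipation inequality for gradient flows [1]. The point is that a single norm works for every $r_t$.

**Lemma 1.** *For every $g$ and every schedule,*
$$\|x_{t+1}-x_t\|_W^2\le4(c+r_t)(\delta_t-\delta_{t+1}).$$

A cheap run therefore certifies that the sublevel sets are close to $x_0$.

**Lemma 2.** *For every $g$, every schedule, $s\ge0$ and $0<\eta<\delta_0$,*
$$\rho(\eta)\le4\,\eta^{1-s}\Lambda_s(\delta_0/\eta)\,C_s(\mathbf r;\eta).$$

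Conversely, `comp` benefits from every nearby sublevel set, measured in the same norm.

**Lemma 3.** *For $g=0$ and every $\eta\ge0$, `comp` satisfies $2c\sum_{t\ge1}(\delta_t-\eta)_+\le\rho(\eta)$.*

## 4 A Lower Bound for Online Rules

For $\alpha>1$, Theorem 1 is optimal up to its constant. Indeed, every rule has ratio at least 1 when $Q>2$, as the instance $f=\frac12\|x\|^2$, $M=N=I$ shows. For $\alpha\le1$, the growth in $Q$ is unavoidable.

**Theorem 2.** *There is an absolute constant $a>0$ such that, for all $c\ge1$, $\alpha\in[0,1]$ and $Q\ge10^5$, every randomized online rule has competitive ratio at least $a\Lambda_\alpha(Q)$. This holds in dimension two, against the better of the fixed schedules $r\equiv1$ and $r\equiv4c$.*

**Remark 2.** The optimal ratio thus has order $Q^{1-\alpha}$ for $\alpha<1$, order $\log Q$ for $\alpha=1$, and constant order for $\alpha>1$. One rule attains all of these without any feedback.

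## 5 Adaptive Strategies

Theorem 2 leaves open whether the adaptive rules also attain the optimal ratio. They do not.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Fix $c\ge c_0$ and one of `greedy`, `add`, `mult`. There are $a,b>0$ such that, for every sufficiently small $\epsilon$, some instance with $g=0$, dimension $O(\log(1/\epsilon))$, $\delta_0\le1$ and $\rho(0)\le b$ satisfies both of the following.*

1. *The rule needs time at least $a\,\epsilon^{-13/12}$ to reach accuracy $2\epsilon$.*
2. *Every fixed schedule $r_t\equiv r$ halves its suboptimality at least once every $b$ rounds.*

*Consequently, the ratio of the rule is $\Omega(Q^{13/12-\alpha})$ for $\alpha>0$ and $\Omega(Q^{13/12}/\log Q)$ for $\alpha=0$.*

For every $\alpha<13/12$, this exceeds the optimal ratio by a power of $Q$.

The instance has two blocks of variables. The solver finishes one block in a single iteration and makes slow, steady progress on the other. Depending on which block has the larger gradient, $E_t$ favors either very short or very long rounds. Each kind of round moves essentially one block. We arrange for these moves to lower the objective while carrying the iterate *away* from the solutions, into regions where $f$ is ever flatter.

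A fixed $r$ gives gradient descent in a fixed metric. Its distance to a solution cannot increase, so it never enters those regions.

**Remark 3.** Variable metric analyses often assume that the changes of the metric are summable, as in [5]. In Theorem 3 the matrix $M$ never changes. The stopping rule alone changes the effective metric.

## 6 Extension to Composite Objectives

Only Lemma 3 used $g=0$. For general $g$ we recover it with the two-sequence device of gradient sliding [10].

> **Algorithm 2: Equal time with a warm start**
>
> Set $y_0=x_0$. For $t=0,1,\dots$
> 1. Form $U_t$ at $x_t$ and run $c$ iterations of (2) from $z^0=y_t$.
> 2. Set $y_{t+1}=z^c$ and $x_{t+1}=\frac1c\sum_{k=1}^cz^k$.

This method need not be monotone, so its cost is computed from the best value so far, $\min_{s\le t}\delta_s$.

**Theorem 4.** *For every $g$, Algorithm 2 satisfies the bounds of Theorem 1 against every schedule of Algorithm 1.*

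No modification is needed if the competing schedules must be fast from every starting point.

**Theorem 5.** *Let $g$ be arbitrary. Suppose that from each point $x$ with $F(x)\le F(x_0)$, some schedule halves the suboptimality within time $\tau$. Then Algorithm 1 with `comp` or `greedy` satisfies*
$$\delta_T\le\delta_0\exp\Big(-\frac1{64\tau}\sum_{t<T}(c+r_t)\Big).$$

**Remark 4.** Both rules are therefore optimal up to a constant for the worst-case halving time. That measure cannot detect the separation in Theorem 3.

## 7 Concluding Remarks

Splitting time equally is an order-optimal online strategy for smooth ACM with a gradient solver. Maximizing progress per unit of time can be exponentially slower than every fixed schedule. This does not contradict the experiments in [8], since an adaptive rule can still win on particular instances.

Our analysis assumes a constant gradient cost. It does not cover accelerated solvers or the randomized coordinate solver used in those experiments. We do not know whether Theorem 4 holds for the unmodified `comp`. We have not optimized $c_0$ or the exponent $13/12$.

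## A Proofs of the Upper Bounds

The objective in (2) is 1-strongly convex with respect to $N=M+K$. Hence, for every $u$,
$$U_t(z^{k+1})+\tfrac12\|z^{k+1}-z^k\|_K^2+\tfrac12\|u-z^{k+1}\|_{M+K}^2\le U_t(u)+\tfrac12\|u-z^k\|_K^2 . \tag{3}$$

### A.1 Arbitrary schedules

**Proof of Lemma 1.** Write $r=r_t$, $b^k=z^{k+1}-z^k$, $\Delta=z^r-z^0$ and $p=p_t(r)$. By (1), $p\le\delta_t-\delta_{t+1}$.

Taking $u=z^k$ in (3) and summing gives $\sum_{k<r}\|b^k\|_K^2\le p$. By Cauchy–Schwarz, $\|\Delta\|_K^2\le rp$.

Next, $-Kb^k\in\partial U_t(z^{k+1})$. Monotonicity of $\partial U_t$ gives $\langle b^{k-1}-b^k,Kb^k\rangle\ge0$, so $\|b^k\|_K$ is nonincreasing in $k$. Strong convexity of $U_t$ at $z^r$ now yields
$$p\ge\langle Kb^{r-1},\Delta\rangle+\tfrac12\|\Delta\|_M^2\ge-\sum_{k<r}\|b^k\|_K^2+\tfrac12\|\Delta\|_M^2 .$$
Thus $\|\Delta\|_M^2\le4p$, and $\|\Delta\|_W^2\le(4c+r)p$. ∎

**Proof of Lemma 2.** We may assume that the cost is finite. Let $T$ be the first index with $\delta_T\le\eta$. Lemma 1, the triangle inequality and Cauchy–Schwarz give
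$$\rho(\eta)\le\|x_T-x_0\|_W^2\le4\,C_s(\mathbf r;\eta)\sum_{t<T}\frac{\delta_t-\delta_{t+1}}{\delta_t^s}.$$
The $t$-th summand is at most $\int_{\delta_{t+1}}^{\delta_t}\max\{v,\eta\}^{-s}dv$. The integral of this function over $[0,\delta_0]$ is $\eta^{1-s}\Lambda_s(\delta_0/\eta)$. ∎

### A.2 The equal-time rule

**Proof of Lemma 3.** For $g=0$, a round is $x_{t+1}=x_t-P_r\nabla f(x_t)$, where
$$P_r=\sum_{k<r}(I-N^{-1}M)^kN^{-1}.$$
Choose coordinates in which $N=I$ and $M$ is diagonal. An entry $\mu\in(0,1]$ of $M$ corresponds to the entry $\pi_r=\sum_{k<r}(1-\mu)^k$ of $P_r$. Since $\pi_r\ge r(1-\mu)^{r-1}$,
$$0\le\frac1{\pi_r}-\mu=\frac{(1-\mu)^r}{\pi_r}\le\frac{1-\mu}r .$$
Therefore $B=P_r^{-1}$ satisfies $M\preceq B\preceq M+K/r$.

The point $x_{t+1}$ exactly minimizes the model with $B$ in place of $M$. Strong convexity of that model, together with (1) for $B$, gives
$$F(x_{t+1})-F(u)\le\tfrac12\|x_t-u\|_B^2-\tfrac12\|x_{t+1}-u\|_B^2 . \tag{4}$$
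For $r=c$ we have $cB\preceq W$, so
$$2c\sum_{t=1}^T\big(F(x_t)-F(u)\big)\le\|x_0-u\|_W^2 . \tag{5}$$
Let $u$ attain $\rho(\eta)$. The indices with $\delta_t>\eta$ form an initial segment, and applying (5) to this segment proves the claim. ∎

**Proof of Theorem 1.** Round 0 of `comp` costs at most $2c\delta_0^\alpha\le2C_\alpha(\mathbf r;\epsilon)$. Let $S$ be its remaining cost.

Suppose that $\alpha\le1$. For $v>2\epsilon$ we have $v^\alpha\le2\epsilon^{\alpha-1}(v-\epsilon)$. Lemmas 3 and 2 give
$$S\le2\epsilon^{\alpha-1}\rho(\epsilon)\le8\Lambda_\alpha(Q)\,C_\alpha(\mathbf r;\epsilon).$$
The first bound follows because $\Lambda_\alpha\ge1$.

Suppose that $\alpha>1$, and put $b_\alpha=\int_{1/2}^1(1-v)v^{\alpha-2}dv$. For $v>2\epsilon$,
$$b_\alpha v^\alpha\le\int_\epsilon^\infty(v-\eta)_+\,\eta^{\alpha-2}\,d\eta .$$
Apply Lemma 3, and then Lemma 2 with $s=\sqrt\alpha$, using $\Lambda_s\le s/(s-1)$. With $\delta_t$ now denoting the suboptimality along $\mathbf r$,
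$$\begin{aligned}b_\alpha S\le\int_\epsilon^{\delta_0}\rho(\eta)\eta^{\alpha-2}d\eta
&\le\frac{4s}{s-1}\sum_{\delta_t>\epsilon}(c+r_t)\delta_t^s\int_0^{\delta_t}\eta^{\alpha-s-1}d\eta\\
&=\frac{4\,C_\alpha(\mathbf r;\epsilon)}{(\sqrt\alpha-1)^2}.\end{aligned}$$
So $A_\alpha=2+4/\big(b_\alpha(\sqrt\alpha-1)^2\big)$ works. If $\epsilon=0$, the integral defining $b_\alpha$ may start at 0. Then $b_2=1/2$ and $A_2<49$. ∎

### A.3 Composite objectives

**Proof of Theorem 4.** Average (3) over $k<c$, and apply Jensen's inequality to $U_t+\frac12\|u-\cdot\|_M^2$. By (1),
$$F(x_{t+1})-F(u)\le\Phi_t-\Phi_{t+1},\qquad \Phi_t=\tfrac12\|x_t-u\|_M^2+\tfrac1{2c}\|y_t-u\|_K^2 .$$
Since $2c\Phi_0=\|x_0-u\|_W^2$, this gives (5). The running minima of $\delta_t$ are nonincreasing and at most $\delta_t$, so Lemma 3 holds for them. The proof of Theorem 1 now applies unchanged. ∎

**Proof of Theorem 5.** Assume that $\delta_t>0$, so that $\tau>c$. The values $U_t(z^k)$ are nonincreasing. Averaging (3) and using (1) therefore gives
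$$p_t(c)\ge F(x_t)-F(u)-\tfrac1{2c}\|u-x_t\|_W^2 .$$
Let $v$ be the endpoint of a halving run from $x_t$. Lemma 1 and Cauchy–Schwarz give $\|v-x_t\|_W^2\le4\tau\delta_t$. Take $u=x_t+\theta(v-x_t)$ with $\theta=c/(8\tau)$. By convexity,
$$p_t(c)\ge\Big(\frac\theta2-\frac{2\theta^2\tau}c\Big)\delta_t=\frac{c\,\delta_t}{32\tau}.$$
Both rules satisfy $E_t(r_t)\ge E_t(c)\ge\delta_t/(64\tau)$. Hence $\delta_{t+1}\le\big(1-\frac{c+r_t}{64\tau}\big)\delta_t$. ∎

## B Hard Instances

Both constructions split the coordinates into blocks $X$ and $Y$. For a parameter $\mu\in(0,1)$, let
$$M=\operatorname{diag}(I_X,\,2c\mu I_Y),\qquad N=\operatorname{diag}(I_X,\,2cI_Y).$$
Rescaling $Y$ turns the solver into ordinary gradient descent with step $1/\lambda_{\max}(M)$. In the present coordinates,
$$P_r=\operatorname{diag}\Big(I_X,\ \frac{\pi_r}{2c}I_Y\Big),\qquad N^{-1}\preceq P_r\preceq M^{-1},\qquad W\succeq cI. \tag{6}$$
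We call $1$ and $\pi_r/(2c)$ the *weights* of the two blocks.

As is usual in lower bounds [7], we smooth a convex function $\varphi$ by taking its envelope
$$f(z)=\min_w\ \varphi(w)+\tfrac12\|z-w\|_M^2 .$$
The envelope is convex and $M$-smooth. It satisfies $f\le\varphi$ and has the same minimum and minimizers as $\varphi$. Moreover, $\nabla f(z)=G$ exactly when $G\in\partial\varphi(w)$ for $w=z-M^{-1}G$. This *proximal point* $w$ attains the minimum.

### B.1 Proof of Theorem 2

Let both blocks be one-dimensional, and take $\mu=1/(8c)$ and $\epsilon=1$. The weight of $Y$ is at most $1/2$ for $r=1$. It is at least $1$ for $r=4c$, because $\pi_{4c}\ge4c(1-\mu)^{4c}\ge2c$.

**Two objectives.** Put $\Lambda=\Lambda_\alpha(Q)$ and $L=\Lambda/\gamma$, where $\gamma>0$ is small. Define $\psi$ on $[0,L]$ by
$$\psi(0)=Q,\qquad\psi'=-\gamma\max\{\psi,1\}^\alpha .$$
Then $\psi(L)=0$. Extend $\psi$ by its tangent to the left and by zero to the right. The result is convex.

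Write $s=z_1+z_2$, and set
$$\ell_1(z)=\frac{96}L\Big(z_2-\frac s3\Big),\qquad\ell_2(z)=\frac{96}L\Big(\frac s2-z_2\Big).$$
Let $f_i$ be the envelope of $\varphi_i=\max\{\psi(s),\ell_i\}$, and start at $x_0=0$. Both functions have minimum zero and $1<\delta_0\le Q$.

As $\gamma\to0$, the Lipschitz constants of $\psi$ and $\ell_i$ tend to zero. Thus $\varphi_i-f_i=o(1)$ uniformly. By (6), the functions $\psi$ and $\ell_i$ also change by $o(1)$ in any round, and between any point and its proximal point.

**The fixed schedules.** Run $r\equiv1$ on $f_1$ and $r\equiv4c$ on $f_2$. As long as the gradients are negative multiples of $(1,1)$, the weights keep $\ell_i\le0$.

If in addition $\delta_t>1$, only $\psi$ is active at the proximal point. The gradient is then $-(1+o(1))\gamma\delta_t^\alpha(1,1)$, so the argument continues by induction. Each such round increases $s$ by at least $\gamma\delta_t^\alpha/2$ and ends with $s<L$. Hence
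$$C_\alpha\le5c\cdot\frac{2L}\gamma=\frac{10c\Lambda}{\gamma^2}. \tag{7}$$

**The online rule.** Run the rule on $f_1$ and $f_2$ with the same random bits. On the triangle $0\le z_2\le s\le L$, both $\ell_i$ are at most 64. At a point of the triangle with $\psi\ge99$, the two objectives therefore agree locally, and their gradient is a negative multiple of $(1,1)$.

By induction, the two runs coincide and stay in the triangle up to the first iterate $\hat z$ with $\psi\le100$. At that point $f_i(\hat z)\le100$.

Since $\alpha\le1$, we have $\int_{100}^{10^4}v^{-\alpha}dv\ge\int_1^{100}v^{-\alpha}dv$ and $\int_{10^4}^{10^5}v^{-\alpha}dv\ge1$. Consequently,
$$s(\hat z)\ge\frac1\gamma\int_{100}^Qv^{-\alpha}dv\ge\frac L2,$$
and so $\ell_1(\hat z)+\ell_2(\hat z)\ge8$. Fix an index $i$ for which $\ell_i(\hat z)\ge4$ with probability at least $1/2$.

Reaching $f_i\le2$ requires $\ell_i\le3$. Since $\|\nabla\ell_i\|\le96/L$, on this event the iterate must move at least $L/96$ away from $\hat z$. If that takes time $T$, then Lemma 1, (6) and Cauchy–Schwarz give
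$$c\,(L/96)^2\le4T\cdot100 .$$
All of these rounds have $\delta_t^\alpha\ge1$. The expected cost is therefore at least an absolute constant times $c\Lambda^2/\gamma^2$. Dividing by (7) proves the theorem. ∎

### B.2 How the adaptive rules choose a block

Say that a block *dominates* a nonzero gradient if the squared norm of the other block is at most $0.97$ times its own. A round is *locked* on a block if the other block's weight is at most $4/c$ times its own.

**Lemma 4.** *For each $c\ge2$ there are $\mu\in(0,1)$ and $n$ such that the following holds for `greedy`, `add` and `mult`, along any run with nonzero gradients. If one block dominates in rounds $t-n,\dots,t$, then round $t$ is locked on that block.*

*Proof.* For a gradient $G$ and $r\ge1$,
$$p(r)=\tfrac12\|G_X\|^2+\frac{\chi(r)}{2c}\|G_Y\|^2,\qquad\chi(r)=\frac{1-(1-\mu)^{2r}}{2\mu}.$$
Hence $E(r+1)-E(r)$ has the sign of $\xi(r)\|G_Y\|^2-\|G_X\|^2$, where
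$$\xi(r)=\frac{(r+c)\big(\chi(r+1)-\chi(r)\big)-\chi(r)}c .$$
The function $\chi$ is concave, vanishes at 0, and has increments at most 1. Thus $\xi\le1$.

For fixed $r$, we have $\xi(r)\to1$ and $\pi_r\to r$ as $\mu\to0$. Choose $\mu$ so that $\xi(r)>0.97$ for all $r\le c^2$, and so that $\pi_{c^2}\ge c^2/2$. For this $\mu$ there is $\bar r>c^2$ with $\xi(r)<0$ for all $r\ge\bar r$. All three rules therefore keep $r_t\le2\bar r$. Set $n=2\bar r$.

If $X$ dominates, $E$ is strictly decreasing. Within $n$ rounds each rule reaches $r_t=1$ and stays there, so $Y$ has weight $1/(2c)$.

If $Y$ dominates, $E$ increases at every $r\le c^2$. Within $n$ rounds each rule reaches $r_t\ge c^2$ and stays in that range, so $Y$ has weight at least $c/4$. ∎

### B.3 An expanding path

Fix $\mu$ and $n$ from Lemma 4, with $c\ge40$. Put the unit vectors $e_0,e_2,\dots$ in $X$ and $e_1,e_3,\dots$ in $Y$. Let $\lambda=\sqrt{4/3}$ and $\kappa=17/\lambda$, so that $\kappa^2=216.75$. Define
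$$v_j=\lambda^je_j+\lambda^{j+1}e_{j+1},\qquad d_j=9e_j+\kappa e_{j+1}-12e_{j+2}.$$
We have $\|d_j\|<22$. The block of $e_j$ dominates $d_j$, because $\kappa^2<0.97\cdot225$. The component of $-d_j$ in that block points from $v_j$ to $v_{j+1}$. Direct calculation gives
$$\lambda^{-j}\langle d_j,v_i\rangle=9,\ 26,\ 1,\ -16\quad\text{for }i=j-1,\ j,\ j+1,\ j+2, \tag{8}$$
and zero for all other $i$.

We first show that the rules pass from one affine piece to the next in a bounded number of rounds. Let $\ell,\ell'$ be affine functions with gradients $a,a'$, and put $D=a-a'$. The envelope of $\max\{\ell,\ell'\}$ has gradient $a'+\theta D$ at $z$, where $\theta$ is the projection onto $[0,1]$ of
$$\sigma(z)=\frac{(\ell-\ell')(z-M^{-1}a')}{\|D\|_{M^{-1}}^2}.$$

**Lemma 5.** *Let $a=\gamma d_j$ and $a'=q\gamma d_{j+1}$, with $\gamma>0$ and $0.03\le q\le0.04$. Continue any of the three rules on this envelope from a point with $\sigma=1$. There is $n'$, depending only on $c$ and $\mu$, such that after $n'$ rounds $\sigma$ stays nonpositive and every round is locked on the block of $e_{j+1}$.*

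*Proof.* Neither the evolution of $\sigma$ nor the decisions of the rule depend on $\gamma$, so take $\gamma=1$. Let $\mathcal A$ and $\mathcal B$ be the blocks of $e_j$ and $e_{j+1}$.

The gradient is $G=\theta d_j+\theta'd_{j+1}$ with $\theta'=q(1-\theta)$, so $\theta+\theta'\ge0.03$. We compute
$$\begin{aligned}\langle D,G_{\mathcal A}\rangle&=(225+12\kappa q)\theta-(12\kappa+q\kappa^2)\theta'\ \ge\ 225\theta-187\theta',\\
\langle D,G_{\mathcal B}\rangle&=(\kappa^2-9\kappa q)\theta+(9\kappa-225q)\theta'\ \ge\ 211\theta+123\theta'.\end{aligned} \tag{9}$$
A round subtracts $\langle D,P_rG\rangle/\|D\|_{M^{-1}}^2$ from $\sigma$. Since $P_r\preceq M^{-1}$, for each $r$ the new value of $\sigma$ is a nondecreasing function of the old one.

Put $\sigma^*=q/(1+q)$. If $\sigma\ge\sigma^*$, then $\theta\ge\theta'$. By (9), every round then decreases $\sigma$ by at least a positive constant depending only on $c$ and $\mu$. So $\sigma\le\sigma^*$ after boundedly many rounds. By the monotonicity just noted, this inequality persists.

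When $\sigma\le\sigma^*$ we have $\theta\le\theta'$, and therefore
$$\|G_{\mathcal A}\|^2=225\theta^2-24\kappa\theta\theta'+\kappa^2\theta'^2\le\kappa^2\theta'^2,\qquad\|G_{\mathcal B}\|^2\ge225\theta'^2 .$$
Thus $\mathcal B$ dominates, and after $n$ more rounds every round is locked on $\mathcal B$. In a locked round, (9) and $4/c\le0.1$ give $\langle D,P_rG\rangle\ge100(\theta+\theta')/(2c)$. Hence $\sigma$ again decreases by at least a fixed amount in every round. ∎

### B.4 Proof of Theorem 3

We use affine pieces
$$\ell_j(z)=\gamma_j\big(\langle d_j,z\rangle-\beta\lambda^j\big),\qquad h_j=\gamma_j\lambda^j,$$
where $\beta=O(1/c)$ is fixed below. Choose $0<\gamma_0\le1/26$ so small that, for gradients of norm at most $22\gamma_0$,

- any $n+n'$ rounds move the iterate by at most $1/c$, and
- $\|M^{-1}G\|\le1/c$.

We first prescribe a run and then check that it is the true run on a single objective.

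**The run.** Start at $x_0=v_0$. Stage $j$ has two parts.

*Straight part.* Give the rule the gradient $\gamma_jd_j$ until the first iterate $z$ with $z_{j+2}\ge\lambda^{j+2}$. Then choose $\gamma_{j+1}$ so that $\ell_{j+1}=\ell_j$ at $z-M^{-1}\gamma_jd_j$. This means that $\sigma_j(z)=1$, where $\sigma_j$ is the function $\sigma$ for the pair $(\ell_j,\ell_{j+1})$.

*Corner.* For the next $n'$ rounds, give the rule the gradients of the envelope of $\max\{\ell_j,\ell_{j+1}\}$.

We show by induction that
$$1/27\le h_{j+1}/h_j\le1/25. \tag{10}$$
This implies $0.03\le\gamma_{j+1}/\gamma_j\le0.04$, so Lemma 5 applies to each corner. By Lemmas 4 and 5, every round in straight part $j$ is locked on the block of $e_j$, apart from at most $n$ initial rounds when $j=0$.

Consider the history of coordinate $k$. All constants in the following $O(\cdot)$ terms are absolute.

- In straight part $k-2$, it rises from $O(1/c)$ to $\lambda^k+O(1/c)$. For $k=0,1$ it starts at $\lambda^k$.
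- In straight part $k-1$, it changes by $O(\lambda^k/c)$, because the rounds are locked on the other block.
- In straight part $k$, it falls by exactly $3/4$ of the rise of coordinate $k+2$. The total fall is $\lambda^k+O(1/c)$.
- Otherwise it changes only in corners $k-3,\dots,k$, by at most $1/c$ in each.

It follows that every iterate $z$ of stage $j$, with its prescribed gradient $G$ and $w=z-M^{-1}G$, satisfies
$$|w_k-v_k|=O(\lambda^k/c)\quad\text{for every coordinate }k,$$
where $v$ is a point of the segment $[v_j,v_{j+1}]$, and in this display $v_k$ denotes its $k$-th coordinate. In the corner, including its first iterate, we may take $v=v_{j+1}$.

So there is an absolute constant $C$ with $|\langle d_i,w-v\rangle|\le C\lambda^i/c$ for all $i$. Set $\beta=C/c$, and take $c_0\ge40$ large enough that $\beta\le0.01$. Then
$$\gamma_i\langle d_i,v\rangle-2\beta h_i\le\ell_i(w)\le\gamma_i\langle d_i,v\rangle . \tag{11}$$
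At the end of straight part $j$, these position estimates use (10) only for earlier stages. By (8), the equation defining $\gamma_{j+1}$ gives
$$\frac{1-2\beta}{26}\le\frac{h_{j+1}}{h_j}\le\frac1{26-2\beta}.$$
This proves (10) and completes the induction.

**The objective.** Let $J$ be the largest index with $h_J>4\epsilon$. By (10), $J=O(\log(1/\epsilon))$ and $h_J\le108\epsilon$. Stop the prescribed run after straight part $J$, and let $f$ be the envelope of
$$\varphi=\max\{0,\ell_0,\dots,\ell_J\}\qquad\text{on }\mathbb R^{J+3}.$$
The origin is a minimizer with value zero. Also $\delta_0\le26\gamma_0\le1$, and $\rho(0)\le\|v_0\|_W^2$, which does not depend on $\epsilon$.

We check that each prescribed gradient lies in $\partial\varphi(w)$. In stage $j$, (8), (10) and (11) give
$$\ell_j(w)\ge\frac{h_j}2,\qquad\ell_{j+2}(w)\le\frac{9h_j}{625},\qquad\ell_i(w)\le0\quad\text{for }i\le j-2\text{ and }i\ge j+3 .$$

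In the corner we also have $\ell_{j-1}(w)<0$. Only $\ell_j$ and $\ell_{j+1}$ can be active there, so the prescribed gradient is correct.

In the straight part, Lemma 5 gives $\sigma_{j-1}\le0$, which says that $\ell_{j-1}(w)\le\ell_j(w)$. By (9) with $\theta=1$, the value of $\sigma_j$ decreases in every round of the straight part and ends at 1. Hence $\sigma_j\ge1$, which says that $\ell_{j+1}(w)\le\ell_j(w)$. So $\ell_j$ is active.

The prescribed run is therefore the run of the rule on $f$.

**The adaptive rule is slow.** Throughout straight part $J$,
$$\delta_t\ge\varphi(w)\ge h_J/2>2\epsilon .$$
Coordinate $J+2$ must rise by at least $\lambda^J$, and it rises by at most $12\gamma_J\|M^{-1}\|$ per round. The number of rounds is thus at least a constant times $\lambda^{2J}/h_J$. Since $(4/3)^{12}>27$, (10) gives
$$\lambda^{2J}\ge27^{J/12}\ge(h_0/h_J)^{1/12}.$$
Together with $h_J\le108\epsilon$, this proves the first claim.

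**Every fixed schedule is fast.** Fix $r$ and put $B=P_r^{-1}$, so that $M\preceq B\preceq N$. By (4) with $u=0$, the norm $\|x_t\|_B$ is nonincreasing. The proximal point $w$ of $x_t$ satisfies $\|w\|_M\le\|x_t\|_M$, because the proximal map is nonexpansive and fixes the origin. Hence $\|w\|\le R$ for some $R$ independent of $r$, $t$ and $J$.

Choose $j_0$ with $\beta\lambda^{j_0}\ge22R$, and put $\zeta=\beta h_0\,27^{-j_0}$. Each piece with $j\ge j_0$ is nonpositive on the ball of radius $R$. Each piece with $j<j_0$ satisfies $\ell_j(0)\le-\zeta$. Therefore all pieces are nonpositive at
$$u=\frac{\zeta}{\zeta+\varphi(w)}\,w,$$
and $u$ is a minimizer.

Now $\|u-w\|\le R\varphi(w)/\zeta$, while $\varphi(w)\le\delta_t\le1$ and $\|x_t-w\|_M^2\le2\delta_t$. Hence $\|x_t-u\|_B^2\le A\delta_t$, with $A$ independent of $r$, $t$ and $J$. Summing (4) from round $t$ gives $T\delta_{t+T}\le A\delta_t/2$. So the suboptimality halves every $\lceil A\rceil$ rounds, which proves the second claim.

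Finally, take $\epsilon=1/Q$. The schedule $r\equiv1$ has cost $O(\log Q)$ for $\alpha=0$ and $O(1)$ for $\alpha>0$. The adaptive rule has cost $\Omega(Q^{13/12-\alpha})$. The stated ratios follow. ∎
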